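# The Order of the Least Input Amplitude for Consensus Tracking of Drift-Free Switched High-Order Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the worst-case input amplitude needed for consensus tracking by drift-free chains of $n$ integrators with odd powers in $[3,R]$ and switched, piecewise constant gains in $[1,\rho]$, $\rho>1$. The leader has speed at most $v$, each agent switches at most $K$ times in any window of length $\tau$, and the ultimate error must not exceed $\varepsilon\le v\tau$. The least ultimate amplitude has order $v^{\nu}(n^{K+1}v/\varepsilon)^{\alpha}$, where $\nu$ and $\alpha$ are explicit functions of the powers. The constants depend only on $R$, $\rho$, $K$ and the graph. For cubic chains and fixed $v,\varepsilon$, the amplitude grows like $\sqrt n$ without switching, like $n$ under a dwell time, and like $n^{(K+1)/2}$ in general. The lower bound holds for every causal controller, even a centralized one that knows the active modes. The upper bound is attained by a distributed controller that measures its own state exactly and knows neither the modes nor the gain values.

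## I. Introduction

In consensus tracking, a team of followers must reproduce a leader signal that only some of them can observe. The problem is especially delicate for high-order agents, meaning chains in which each state drives the preceding one through an odd power. The linearization of such a chain is uncontrollable. Stabilization and practical tracking of a single chain were obtained by adding a power integrator [2], [3]. Lv, Yu, Cao and Baldi [1] treated networks of switched chains. They observed that the power of the control gains in the standard design grows exponentially with the order of the system, and proposed a separation lemma to make this growth proportional.

That comparison concerns the formulas of two particular designs. It does not tell how much actuation the agents themselves require. For singular triangular systems, controllability is known [4], and bounded finite-time feedback has been constructed for a class with a power nonlinearity [5]. For linear systems, the cost of fast steering is known [6], and for the linear chain it is factorial in the order [7, Example 1.8]. Least input levels for uncertain second-order plants are computed in [8]. We know of no earlier result that gives the dependence on the order for high-order chains, with or without switching. This leads to the following question: *how fast must the input amplitude of a switched high-order agent grow with its order, whichever controller is used?*

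We answer it for drift-free chains with bounded odd powers of at least three and at most $K$ switches per time window. The growth is polynomial, and its exact degree is proportional to $K+1$. For cubic chains, growth at most proportional to the order can be guaranteed if and only if $K\le1$. Under the arbitrary switching allowed in [1], no polynomial bound is possible.

Two tools are adapted from approximation theory. Lemmas 1 and 2 extend Euler splines and Kolmogorov's comparison argument [9] to power chains. Lemma 3 combines zero counting with the Borsuk–Ulam parametrization of bang-bang functions, as is done for the Hobby–Rice theorem and for $n$-widths [10], [11].

*Notations:* $\|\cdot\|$ is the supremum norm on $\mathbb R$. The letters $c$ and $C$ denote positive constants that depend only on $R,\rho,K$ and may change from line to line.

## II. Problem Formulation and Preliminaries

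The communication graph is directed and has nodes $0,1,\dots,N$. Node $0$ is the leader, with output $y_0=y_r$. Follower $f$ receives information from a set $\mathscr N_f$ of $d_f$ other nodes. Its dynamics are
$$\dot x_{f,k}=h_{f,k}^{\sigma_f(t)}x_{f,k+1}^{r_{f,k}}\quad(1\le k\le n_f),\qquad x_{f,n_f+1}=u_f,\qquad y_f=x_{f,1}.\tag{1}$$
Here $n_f\ge2$, the powers $r_{f,k}\in[3,R]$ are odd integers, and the gains $h^j_{f,k}$ are constants. The switching signals $\sigma_f$ are piecewise constant, right-continuous and possibly asynchronous.

**Remark 1** (relation to the class in [1]). Model (1) is the model of [1] with zero drift, state-independent gains and powers of at least three. A lower bound for (1) therefore applies to that whole class.

**Assumption 1.** The leader output is Lipschitz with constant $v>0$.

**Assumption 2.** Every follower is reachable from the leader.

**Assumption 3.** All gains lie in $[1,\rho]$, where $\rho>1$. Each $\sigma_f$ has at most $K\ge0$ switches in every open interval of length $\tau$.

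**Remark 2** (meaning of $K$). The case $K=0$ means no switching, and $K=1$ means dwell time $\tau$. A signal with average dwell time $\tau_a$ and integer chatter bound $K$ [12] satisfies the switching condition for every $\tau<\tau_a$.

Let $q_f$ be the expected time for a random walk from $f$, which moves at each step to a uniformly chosen neighbor, to reach the leader. It is finite by Assumption 2, and
$$q_0=0,\qquad \sum_{l\in\mathscr N_f}(q_f-q_l)=d_f.\tag{2}$$
Put $\bar q=\max_f q_f\ge1$.

### A. Technical lemmas

Consider one chain of order $n\ge1$,
$$\dot x_k=h_kx_{k+1}^{r_k}\quad(1\le k\le n),\tag{3}$$
with input $x_{n+1}$, odd powers in $[3,R]$ and gains in $[1,\rho]$. Define
$$\beta_1=1,\quad\gamma_1=0,\quad\beta_{k+1}=\frac{\beta_k}{r_k},\quad\gamma_{k+1}=\frac{1+\gamma_k}{r_k},\quad A_k(a,\omega)=a^{\beta_k}\omega^{\gamma_k}.$$
Then $\beta_k\le3^{1-k}$, and $1/R\le\gamma_k<1/2$ for $k\ge2$. Since $A_{k+1}^{r_k}=\omega A_k$, the dilation
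$$x_k(t)\mapsto A_k(a,\omega)\,x_k(\omega t)\tag{4}$$
maps solutions to solutions, with gains $h_k(\omega t)$. Let $\mathcal B(a,\omega)$ be the box $\{|x_k|\le A_k(a,\omega),\ 1\le k\le n\}$.

The gains are constant in Lemmas 1–3 and may vary in time in Lemmas 4 and 5. The proofs are in the Appendix.

**Lemma 1.** For $a,\ell>0$, system (3) has a solution $p_k(t)=P_k\,g_k(t/\ell+k)$, $1\le k\le n+1$, with the following properties. The functions $g_k$ depend only on the powers, are odd, and satisfy $g_k(s+2)=-g_k(s)$. One has $g_{n+1}=1$ on $(0,2)$. For $k\le n$, $g_k$ is continuous and increases strictly from $-1$ to $1$ on $[-1,1]$. Each $P_k$ is proportional to $a^{\beta_k}$, and
$$A_k\big(a,1/(\rho\ell)\big)\le P_k\le A_k\big(a,(R+1)/\ell\big).\tag{5}$$

**Lemma 2.** Let $x$ be a bounded solution of (3) on $\mathbb R$. If $\|x_1\|\le P_1$ and $\|x_{n+1}\|\le P_{n+1}$, then $\|x_k\|\le P_k$ for all $k$.

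**Lemma 3.** Let $T_*=2^{-R}/\rho$ and $C_1=4(R+1)/T_*$. Every state in $\mathcal B(a,\omega)$ can be steered to the origin in time $T_*/\omega$ by a piecewise constant input, in such a way that
$$|x_k(t)|\le A_k(2a,C_1n\omega)\qquad(1\le k\le n+1).$$

**Lemma 4.** Let $D=2^{R+2}\rho$. If $|x_1|\le1$ and $|x_{n+1}|\le1$ on a compact interval of length one, then $|x_k|\le D^{n+1-k}$ there for all $k$.

**Lemma 5.** Let $x,\tilde x$ solve (3) on a compact interval $J$, with the same gains and arbitrary inputs. If $|x_1-\tilde x_1|\le2$ on $J$, then
$$\min_J|x_k-\tilde x_k|\le6|J|^{-\gamma_k}\qquad(1\le k\le n).$$

### B. Consensus problem

As in [1], the local consensus error is $s_f=\sum_{l\in\mathscr N_f}(y_f-y_l)$.

Fix the agents and their initial states. A *causal controller* assigns locally bounded measurable inputs to each choice of leader and switching signals. If two choices agree on $[0,t)$, the inputs must agree on $[0,t)$. This covers adaptive, discontinuous and centralized controllers, including those that know the model and the active modes.

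**Definition 1.** A causal controller achieves *$(\varepsilon,U)$-tracking* for follower $f$ if
$$\limsup_{t\to\infty}|y_f-y_r|\le\varepsilon,\qquad\limsup_{t\to\infty}|u_f|\le U$$
for all leader and switching signals allowed by Assumptions 1 and 3.

We will compare the least achievable $U$ with
$$\mathcal U_f=v^{\nu_f}\Big(\frac{n_f^{K+1}v}{\varepsilon}\Big)^{\alpha_f},\qquad \nu_f=\frac1{r_{f,1}\cdots r_{f,n_f}},\qquad\alpha_f=\sum_{k=2}^{n_f}\frac1{r_{f,k}\cdots r_{f,n_f}}.\tag{6}$$
Note that $1/R\le\alpha_f<1/2$.

## III. Proposed Distributed Consensus Design

Let $0<\varepsilon\le v\tau$, and set
$$C_2=1+2\rho(1+2\cdot5^{K+1})^R,\qquad T=\frac{\varepsilon}{5C_2\bar qv}\le\tau,\qquad V_f=(2v)^{1/r_{f,1}}.$$
At time $jT$, follower $f$ selects the virtual control
$$w_{f,j}=\begin{cases}-V_f,&s_f(jT)\ge0,\\ \ \ V_f,&s_f(jT)<0.\end{cases}\tag{7}$$
During $[jT,(j+1)T]$ it drives the vector
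$$(x_{f,2}-w_{f,j},\,x_{f,3},\dots,x_{f,n_f})\tag{8}$$
to zero. This vector obeys a switched chain (3) of order $n_f-1$. The follower applies the procedure below to that chain, with the least $a\ge2V_f$ for which (8) lies in $\mathcal B(a,1/T)$ at time $jT$.

### A. Design steps

Consider (3) with unknown switched gains and initial state in $\mathcal B(a,1/T)$. Put $a_i=5^ia$ and $\omega_i=(C_1n)^i/T$. Attempt $i=0,1,\dots$ starts in $\mathcal B(a_i,\omega_i)$ and has three steps.

**Step 1 (test).** If the state is zero, apply zero input and stop.

**Step 2 (probe).** Apply the constant input $A_{n+1}(a_i,\omega_i)$ for time $1/(4\omega_i)$, stopping earlier if the state reaches the boundary of $\mathcal B(2a_i,\omega_i)$. This interval has positive length. Compute over it
$$\hat h_k=\frac{\text{total variation of }x_k}{\int|x_{k+1}|^{r_k}\,dt}.$$
The input is nonzero, so none of $x_n,x_{n-1},\dots$ vanishes identically, and the denominators are positive. Each $\hat h_k$ is a weighted mean of $h_k$ and hence lies in $[1,\rho]$.

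**Step 3 (steer).** Apply the input that Lemma 3 provides for the current state, the gains $\hat h_k$ and the box $\mathcal B(2a_i,\omega_i)$. Start attempt $i+1$ when this input ends, or earlier if the state reaches the boundary of $\mathcal B(a_{i+1},\omega_{i+1})$.

**Proposition 1.** If at most $K$ switches occur in $(0,T)$, the procedure reaches the origin by time $T$, and
$$|x_k(t)|\le A_k\big(5^{K+1}a,\,(C_1n)^{K+1}/T\big)\qquad(1\le k\le n+1).$$

*Proof.* Attempt $i$ lasts less than $1/(2\omega_i)$, so all attempts fit in $[0,T]$. It keeps $|x_k|\le A_k(a_{i+1},\omega_{i+1})$ for $k\le n+1$.

Suppose that no switch occurs in its interior. Then $\hat h_k=h_k$, and the state follows the planned trajectory. That trajectory lies in $\mathcal B(4a_i,\omega_{i+1})$, which is interior to $\mathcal B(a_{i+1},\omega_{i+1})$, so it is not interrupted and ends at zero. Thus each failed attempt contains its own switch, and the origin is reached by the end of attempt $K$. ∎

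## IV. Stability Analysis and Lower Bound

**Theorem 1.** Let Assumptions 1–3 hold and let $0<\varepsilon\le v\tau$. From every initial state of (1), the controller of Section III achieves $|y_f-y_r|\le\varepsilon$ for all $f$ from some finite time on. Moreover,
$$|u_f(t)|\le C\,\bar q^{\,\alpha_f}\,\mathcal U_f\qquad(t\ge T).$$

**Theorem 2.** Fix a follower $f$ in (1), and let $m=\lfloor n_f/(K+1)\rfloor$. Give this follower two modes. In mode 1 all gains equal $1$. Mode 2 differs only in that the gains with indices $m,2m,\dots,Km$ equal $\rho>1$. (The modes coincide if $Km=0$.) Let $\varepsilon,v,\tau>0$ and the initial state be arbitrary. If a causal controller achieves $(\varepsilon,U)$-tracking for follower $f$, even only for leaders with $|y_r|\le4\varepsilon$, then
$$U\ge c\,\mathcal U_f.$$

*Proofs.* See the Appendix.

**Remark 3** (origin of the exponent). In units in which the output and input are bounded by one, the last $m$ levels of the chain delay any reaction by a time of order $m$. A switch just above them acts unopposed during that delay. To survive it, the controller must keep the next block of $m$ levels slower by a factor of order $m$, so that block delays a reaction by order $m^2$. Each available switch repeats this effect, and the leader finally meets a delay of order $m^{K+1}$.

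**Remark 4** (announced switches). Suppose a follower knows its switching times one period ahead. In each period after the first, it can wait at rest for a switch-free subinterval of length $T/(K+1)$ and use Proposition 1 there with no switches. This replaces $n_f^{K+1}$ by $n_f$ in Theorem 1. The extra factor $n_f^K$ is therefore due to the switches being unannounced.

**Remark 5** (scope). The design serves to show that Theorem 2 is sharp. It needs exact local state measurements and knowledge of the powers and of $\rho,K,v,\bar q$. Its steering inputs come from an existence argument. We make no claim about noise, computational cost or the unknown drifts allowed in [1]. The constants are not uniform in $K$, and the lower bound does not match the factor $\bar q^{\,\alpha_f}$.

## V. Examples

In these examples $v,\varepsilon,\rho$ and the graph are fixed, $\varepsilon\le v\tau$, and $n=n_f$ grows.

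*Cubic chains.* If all powers are $3$, then $\nu_f=3^{-n}$ and $\alpha_f=(1-3^{1-n})/2$, so $\mathcal U_f\sim\sqrt{n^{K+1}v/\varepsilon}$. Taking the worst case over the modes gives the following.

| Switching | Least ultimate input amplitude |
|---|---|
| none | $\Theta(\sqrt n)$ |
| dwell time | $\Theta(n)$ |
| at most $K$ switches per window | $\Theta(n^{(K+1)/2})$ |
| arbitrary | grows faster than every power of $n$ |

The last row follows by applying Theorem 2 for each $K$. Since $\alpha_f\ge1/R$, it holds for all odd powers in $[3,R]$. This does not contradict the statement in [1] about the powers appearing in the control laws. It shows that no design for that class can turn such a simplification into a polynomial bound on the input.

*Low-order chains.* For comparison, let all powers and gains equal $1$. The argument for (10) in the Appendix does not use the powers, so it still applies. Two leaders that leave $0$ with slopes $\pm v$ force the corresponding outputs $4\varepsilon$ apart after time $t=4\varepsilon/v$. Inputs bounded by $2U$ separate the outputs by at most $4Ut^n/n!$. Hence
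$$U\ge\varepsilon\,n!\,\big(v/(4\varepsilon)\big)^n.$$
For fixed $K$, long high-order chains thus need far smaller inputs than long linear ones.

## VI. Conclusions

For drift-free high-order agents on a fixed graph, with at most $K$ switches per window and $\varepsilon\le v\tau$, the least worst-case input amplitude has the order (6). Each additional unannounced switch multiplies it by a factor of order $n_f^{\alpha_f}$, however small the fixed gain mismatch is. Whether the upper bound extends to known state-dependent drifts remains open.

## Appendix

### Proof of Lemma 1

Start from $g_{n+1}(s)=\operatorname{sgn}\sin(\pi s/2)$ and define, for $k=n,\dots,1$,
$$I_k=\int_0^1g_{k+1}(\xi)^{r_k}d\xi,\qquad g_k(s)=\frac1{I_k}\int_0^sg_{k+1}(1+\xi)^{r_k}d\xi .$$
By induction, $g_{k+1}(1+\xi)=g_{k+1}(1-\xi)$. The second integrand is therefore even, positive on $(-1,1)$ and nonincreasing on $[0,1)$. Hence $g_k$ is odd, strictly increasing on $[-1,1]$ and concave on $[0,1]$, with $g_k(1)=1$. The sum $g_k(s+2)+g_k(s)$ has zero derivative and vanishes at $s=-1$, so it is zero.

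Concavity gives $s\le g_k(s)\le1$ on $[0,1]$. Together with $I_n=1$, this yields $1/(R+1)\le I_k\le1$ for all $k$. Put
$$P_1=a,\qquad P_{k+1}^{r_k}=\frac{P_k}{\ell h_kI_k}.$$
Then $p$ solves (3), and the remaining claims follow by induction. ∎

### Proof of Lemma 2

*Step 1: comparison.* Suppose first that $\|x_k\|<P_k$ for all $k\le n+1$. Let $\tilde p$ be any time shift of $p$, and put $z_k=\tilde p_k-x_k$. Odd powers are strictly increasing, so $\dot z_k$ has the sign of $z_{k+1}$. We claim that, for $k\le n$, $z_k$ has exactly one zero between consecutive extrema of $\tilde p_k$.

There is at least one, because $z_k$ has the sign of $\tilde p_k$ at the extrema. For $k=n$ there is only one, because $z_n$ is strictly monotone between them.

Assume the claim for $k+1\le n$, and let $\tilde p_k$ increase on $[t_0-\ell,t_0+\ell]$. Then $\tilde p_{k+1}$ has a maximum at $t_0$ and minima at $t_0\pm2\ell$. On $[t_0-2\ell,t_0+2\ell]$, the function $z_{k+1}$ therefore has exactly two zeros $t_-<t_0<t_+$. It is positive between them and negative outside them. Since $z_k(t_0-\ell)<0<z_k(t_0+\ell)$, the function $z_k$ has no zero in $[t_0-\ell,t_-]$ or $[t_+,t_0+\ell]$, either of which may be empty. It has at most one zero in $(t_-,t_+)$. The decreasing case is symmetric, and the claim follows.

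*Step 2: integration.* Keep the strict inequalities. Suppose that $2\le k\le n$ and $x_k(t_1)=P_kg_k(s)$ with $0<s<1$. Apply the claim to the two shifts of $p$ that pass through this value at $t_1$, one increasing and one decreasing. This gives
$$x_k(t_1+t)\ge P_k\,g_k(s-|t|/\ell)\qquad(|t|\le s\ell).$$
Integrating the equation of $x_{k-1}$ over this interval, we obtain
$$\|x_{k-1}\|\ge\frac{P_{k-1}}{I_{k-1}}\int_0^sg_k(\xi)^{r_{k-1}}d\xi.\tag{9}$$
The same holds if $x_k(t_1)=-P_kg_k(s)$, because $-x$ is also a solution.

*Step 3: conclusion.* Keep $\ell$ fixed and regard each $P_k$ as a strictly increasing function of $a$. If the lemma fails, there is a least $a^*>a$ such that $\|x_k\|\le P_k(a^*)$ for all $k$. Let $k$ be the least index with equality. By hypothesis, $2\le k\le n$.

Apply (9) with parameter $a'\downarrow a^*$, at times where $|x_k|$ approaches $\|x_k\|$. Then $s\to1$, so $\|x_{k-1}\|\ge P_{k-1}(a^*)$. This contradicts the choice of $k$. ∎

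### Proof of Lemma 3

By (4), we may take $a=\omega=1$. Let $p$ be the solution of Lemma 1 with $P_1=2$ and $\ell=T_*/(4n)$. Call a solution on $[0,T_*]$ *simple* if it starts in $\mathcal B(1,1)$, ends at the origin, and has an input with at most $n$ constant pieces, all of the same modulus $U\ge0$.

*Step 1: a simple solution has $|x_1|<2$.* Suppose that $x_k$, $k\le n$, takes values of modulus at least $2$ with alternating signs at $k$ instants. Together with the endpoints, these instants delimit $k+1$ intervals. The increments of $x_k$ over them alternate in sign and have modulus at least $1$.

In each interval there is a set of positive measure on which $x_{k+1}$ has the sign of the increment and $\rho|x_{k+1}|^{r_k}\ge1/T_*$. On that set $|x_{k+1}|\ge2$. If $|x_1|$ ever reached $2$, induction would thus give $n+1$ pieces of the input with alternating signs, which is impossible.

*Step 2: a simple solution has $U\le P_{n+1}$.* We have $p_1(2j\ell)=2(-1)^j$ for $0\le j\le2n$. By Step 1, $p_1-x_1$ has at least $2n$ zeros. For $k<n$, a critical point of $p_k-x_k$ is a zero of $p_{k+1}-x_{k+1}$. Rolle's theorem therefore gives at least $n+1$ zeros of $p_n-x_n$. If $U>P_{n+1}$, this function is strictly monotone on each piece of the input and has at most $n$ zeros, a contradiction.

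*Step 3: existence.* Let $x^0\in\mathcal B(1,1)$. For $\xi\in\mathbb R^n\setminus\{0\}$, put $|\xi|_1=\sum_j|\xi_j|$ and divide $[0,T_*]$ into consecutive intervals of lengths $T_*|\xi_j|/|\xi|_1$. Let $u_\xi=|\xi|_1\operatorname{sgn}\xi_j$ on the $j$th interval, and let $u_0=0$.

Let $F(\lambda,\xi)\in\mathbb R^n$ be the state at time $T_*$ reached from $\lambda x^0$ under $u_\xi$. The map $\xi\mapsto u_\xi^{r_n}$ is continuous into $L^1$, and (3) is solved by successive integration. Hence $F$ is everywhere defined, continuous and odd.

By the Borsuk–Ulam theorem, a continuous odd map from the boundary of a symmetric convex body in $\mathbb R^{n+1}$ to $\mathbb R^n$ has a zero. Apply this to the body $\{|\lambda|\le1,\ |\xi|_1\le2P_{n+1}\}$. The zero defines a simple solution, so $|\xi|_1\le P_{n+1}$ by Step 2. Thus $|\lambda|=1$, and by oddness we may take $\lambda=1$.

*Step 4: intermediate states.* The reflection $x_k(t)\mapsto(-1)^{k-1}x_k(-t)$ preserves (3). Apply Step 3 to the state $((-1)^{k-1}x_k^0)_k$ and reflect the result. This gives a solution on $[-T_*,0]$ from the origin to $x^0$. Join it to the solution of Step 3 and extend by zero.

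The result is a bounded solution on $\mathbb R$ with $\|x_1\|\le P_1$ and $\|x_{n+1}\|\le P_{n+1}$. Lemma 2 and (5) give $\|x_k\|\le A_k(2,C_1n)$. ∎

### Proof of Lemma 4

Let $M_k=\max\{1,\sup|x_k|\}$ over the interval, and put $\lambda_k=M_{k+1}^{r_k}/M_k$. Then $\lambda_n\le1$.

Let $k<n$. If $M_{k+1}=1$, then $\lambda_k\le1$. Otherwise, the bound $|\dot x_{k+1}|\le\rho\lambda_{k+1}M_{k+1}$ shows that $|x_{k+1}|\ge M_{k+1}/2$ on a subinterval of length $1/(2\rho\max\{1,\lambda_{k+1}\})$. The increment of $x_k$ there has modulus at most $2M_k$, so
$$\lambda_k\le D\max\{1,\lambda_{k+1}\}.$$
It follows that $\lambda_k\le D^{n-k}$ and $M_{k+1}^3\le D^{n-k}M_k$. Since $M_1=1$ and $2(n-k)+1\le3(n-k)$ for $k<n$, induction gives $M_k\le D^{n+1-k}$. ∎

### Proof of Lemma 5

Put $z=x-\tilde x$. We use induction on $k$, for all intervals at once. The case $k=1$ is immediate.

Let $k<n$ and $b=\min_J|z_{k+1}|>0$. For odd $r$ one has $|\xi^r-\zeta^r|\ge2(|\xi-\zeta|/2)^r$. Hence $z_k$ is monotone, with $|\dot z_k|\ge2(b/2)^{r_k}$. On the first or the last quarter of $J$ we therefore have $|z_k|\ge(b/2)^{r_k}|J|/2$. The induction hypothesis on that quarter and $4^{\gamma_k}\le2$ give
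$$(b/2)^{r_k}\le24\,|J|^{-1-\gamma_k}.$$
Since $24^{1/r_k}<3$, this yields $b\le6|J|^{-\gamma_{k+1}}$. ∎

### Proof of Theorem 1

Since $T\le\tau$, Proposition 1 applies in every period, and (8) vanishes at the end of the period. Thus $a=2V_f$ in every period $j\ge1$. If $w_{f,j}=w_{f,j-1}$, then $x_{f,2}=w_{f,j}$ throughout period $j$.

For the chain (8), the exponents $\beta$ and $\gamma$ of the input are $r_{f,1}\nu_f$ and $\alpha_f$. For $t\ge T$, Proposition 1 gives
$$|u_f|\le(2\cdot5^{K+1}V_f)^{r_{f,1}\nu_f}\big((C_1n_f)^{K+1}/T\big)^{\alpha_f}\le C\bar q^{\,\alpha_f}\mathcal U_f .$$
It also gives $|x_{f,2}|\le(1+2\cdot5^{K+1})V_f$. With $e_f=y_f-y_r$ and $e_0=0$, we obtain $|\dot e_f|\le C_2v$ and $|\dot s_f|\le2d_fC_2v$ almost everywhere on $[T,\infty)$.

Let $\eta=5C_2vT=\varepsilon/\bar q$ and
$$W(t)=\max_{0\le f\le N}\big(e_f(t)-\eta q_f\big)\ge0 .$$
Suppose that $t\ge3T$ and $W(t)>0$, and let $f\ge1$ attain the maximum. Then $e_f-e_l\ge\eta(q_f-q_l)$ for every $l$, so $s_f(t)\ge\eta d_f$ by (2). The bound on $\dot s_f$ shows that $s_f>0$ on $[t-2T,t]$. The last two values of (7) are therefore both $-V_f$. Hence $x_{f,2}(t)=-V_f$ and $\dot e_f\le-2v+v$ wherever this derivative exists.

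The function $W$ is locally Lipschitz, and almost everywhere its derivative equals that of any maximizing term. So $\dot W\le-v$ almost everywhere on $\{t\ge3T:W(t)>0\}$. Consequently $W=0$ from time $3T+W(3T)/v$ on, and then $e_f\le\eta\bar q=\varepsilon$. The same argument applies to $-e_f$. ∎

### Proof of Theorem 2

Drop the index $f$ and fix the switching signals of the other followers. It suffices to treat $U>0$. A *scenario* is an admissible pair $(y_r,\sigma)$ with $|y_r|\le4\varepsilon$.

*Step 1: uniform bounds and normalization.* A *history* is the restriction to $[0,t_0)$ of a scenario with no switch in $[t_0-\tau,t_0)$. Given a history, let $\mathcal S_i$ be the set of scenarios that extend it with at most $i$ further switches. For $i\le K$, these switches may be placed anywhere in $[t_0,\infty)$.

There is a history such that
$$|y-y_r|\le2\varepsilon\ \text{ and }\ |u|\le2U\quad\text{on }[t_0,\infty),\ \text{for every scenario in }\mathcal S_K.\tag{10}$$
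Otherwise every history has an extension in $\mathcal S_K$ that violates one of these bounds at some $t\ge t_0$. That extension has finitely many switches, so it restricts to a history that ends after $t+1$. Repeating this produces an admissible scenario which, by causality, has violations at arbitrarily large times. This contradicts Definition 1.

Fix a history satisfying (10), and define $\Omega$ by $A_{n+1}(6\varepsilon,\Omega)=2U$. Put
$$X_k(t)=\frac{x_k(t_0+t/\Omega)}{A_k(6\varepsilon,\Omega)},\qquad Y(t)=\frac{y_r(t_0+t/\Omega)}{6\varepsilon},\qquad\mu=\frac{v}{6\varepsilon\Omega}.$$
All times below are in these units. The function $X$ solves (3). Apart from its initial value, $Y$ is an arbitrary $\mu$-Lipschitz function with $|Y|\le2/3$. On $\mathcal S_K$ and for $t\ge0$, (10) and Lemma 4 give
$$|X_1-Y|\le\tfrac13,\qquad|X_1|\le1,\qquad|X_k|\le D^{n+1-k}\quad(k\le n+1).\tag{11}$$
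Since $\beta_{n+1}=\nu$ and $\gamma_{n+1}=\alpha+\nu$, we have $2U=(v/\mu)^\nu\big(v/(6\varepsilon\mu)\big)^\alpha$. It therefore suffices to prove
$$1/\mu\ge c\,n^{K+1}.\tag{12}$$

When $Y$ moves from $-2/3$ to $2/3$ at full speed, $X_1$ moves by at least $2/3$. As $|\dot X_1|\le\rho D^{nR}$, we get $1/\mu\ge1/(2\rho D^{nR})$. This proves (12) for bounded $n$. From now on, $m\ge2$ exceeds a sufficiently large constant depending on $R,\rho,K$.

We have $n\le2(K+1)m$, so all $|X_k|$ are at most $E^m$, where $E=D^{2(K+1)}$. Define
$$M_k^i=\limsup_{t\to\infty}\ \sup_{\mathcal S_i}|X_k(t)|.$$
We prove the following two statements by downward induction on $i=K,\dots,0$. The constants $b_i\ge1$ and $\theta_i\in(0,1]$ depend only on $R,\rho,K$.

- **(H$_i$)** With $\omega_i=b_im^{i-K}$, one has $M^i_{(i+1)m}\le\omega_i^{\gamma_{(i+1)m}}$.
- **(D$_i$)** Let $T_i=\theta_im/\omega_i$. For all large $t_1$, any two scenarios in $\mathcal S_i$ that agree before $t_1$ have responses satisfying $|X_{im+1}-\tilde X_{im+1}|\le(2E^R)^{-m}$ on $[t_1,t_1+T_i]$.

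Since $n+1-(K+1)m\le K+1$, the bounds (11) give (H$_K$) with $b_K=D^{R(K+1)}$.

*Step 2: (H$_i$) implies (D$_i$).* Put $j=im$. In both modes, $X_{j+1},\dots,X_{j+m}$ form a chain of order $m-1$ with unit gains and input $X_{j+m}$. These functions are uniformly bounded and uniformly Lipschitz by (11), because $j+m\le n$.

Fix $l\in\{1,\dots,m\}$. Choose scenarios in $\mathcal S_i$ and times tending to infinity along which $|X_{j+l}|$ tends to $M^i_{j+l}$, and translate those times to zero. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a bounded solution of this shorter chain on $\mathbb R$. Its first component is bounded by $E^m$, and its input by $\omega_i^{\gamma_{j+m}}$. Its $l$th component has modulus $M^i_{j+l}$ at time zero.

Apply Lemma 1 to the shorter chain, with
$$\ell=\frac1{\rho\omega_i},\qquad a=G\,\omega_i^{\gamma_{j+1}},\qquad G=m^KE^m.$$
Here $a\ge E^m$, because $\omega_i\ge m^{-K}$. By (5) and the recursion for $\gamma$,
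$$\omega_i^{\gamma_{j+l}}\le P_l\le\sqrt{\rho(R+1)}\;G^{3^{1-l}}\omega_i^{\gamma_{j+l}}\qquad(1\le l\le m).$$
Lemma 2 now gives $M^i_{j+l}\le P_l$. Thus, for all large $t$ and all scenarios in $\mathcal S_i$,
$$|X_{j+l}(t)|\le G_l\,\omega_i^{\gamma_{j+l}},\qquad G_l=\rho(R+1)\,G^{3^{1-l}}.$$
The exponents $3^{1-l}$ sum to less than $3/2$, so $\prod_{l=1}^mG_l\le C^m$.

For two scenarios as in (D$_i$), put $z_l=(X_{j+l}-\tilde X_{j+l})/\omega_i^{\gamma_{j+l}}$. Causality gives $z_l(t_1)=0$. After $t_1$,
$$|z_m|\le2G_m,\qquad|\dot z_l|\le R\,G_{l+1}^R\,\omega_i\,|z_{l+1}|\quad(l<m).$$
Integrating $m-1$ times, we find on $[t_1,t_1+T_i]$ that
$$|z_1|\le C^m\frac{(\theta_im)^{m-1}}{(m-1)!}\le(Ce)^m\theta_i^{m/2}.$$
Since $\omega_i^{\gamma_{j+1}}\le b_i$, a sufficiently small constant $\theta_i$ gives (D$_i$).

*Step 3: (D$_i$) implies (H$_{i-1}$) for $i\ge1$.* Again put $j=im$. Take a scenario in $\mathcal S_{i-1}$, with response $X$, and a time $t_1$ large enough for (D$_i$). Deleting the switches in $[t_1,\infty)$ does not change $X_j(t_1)$, so assume there are none. Let $h$ be the $j$th gain after $t_1$, and let $h'$ be its value in the other mode. Then $|1-h'/h|\ge1-1/\rho$.

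Let $J$ and $J'$ be the first and second halves of $[t_1,t_1+T_i]$. For $s\in J$, let $X^s$ be the response when one switch is added at time $s$. All these scenarios lie in $\mathcal S_i$ and agree before $t_1$. By (D$_i$) and the bound $E^m$ on the states,
$$\big|(X^s_{j+1})^{r_j}-X_{j+1}^{r_j}\big|\le R\,2^{-m}\quad\text{on }J\cup J'.$$
For $t\in J'$, the value $X_j^s(t)$ is therefore within $\rho RT_i2^{-m}$ of
$$X_j(t_1)+h\int_{t_1}^sX_{j+1}^{r_j}+h'\int_s^tX_{j+1}^{r_j}.$$
Subtracting the same expression for $s=t_1$ gives
$$\Big|X_j^s(t)-X_j^{t_1}(t)-\Big(1-\frac{h'}h\Big)\big(X_j(s)-X_j(t_1)\big)\Big|\le2\rho RT_i2^{-m}\le T_i^{-\gamma_j}.\tag{13}$$
The last inequality holds for large $m$, because $T_i\le m^{K+1}$.

On $J'$, the solutions $X^s$ and $X^{t_1}$ have the same gains, and their first components differ by at most $2$. Lemma 5 and (13) yield
$$|X_j(s)-X_j(t_1)|\le\frac{7\rho}{\rho-1}\,(T_i/2)^{-\gamma_j}\qquad(s\in J).$$
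Applied on $J$ to $X$ and the zero solution, Lemma 5 also gives some $s\in J$ with $|X_j(s)|\le6(T_i/2)^{-\gamma_j}$. With $B=19\rho/(\rho-1)$, we conclude that
$$|X_j(t_1)|\le B\,T_i^{-\gamma_j}\le(B^R/T_i)^{\gamma_j}.$$
This is (H$_{i-1}$) with $b_{i-1}=B^Rb_i/\theta_i$, and the induction is complete.

*Step 4: the leader moves.* In $\mathcal S_0$, take a leader that equals $0$ at a large time $t_1$. Continue it in two ways, with slopes $\pm\mu$, until it reaches $\pm2/3$, and then hold it constant. By (11), the two outputs differ by at least $2/3$ at time $t_1+2/(3\mu)$. By (D$_0$), this requires
$$\frac2{3\mu}>T_0=\frac{\theta_0}{b_0}\,m^{K+1}.$$
Since $m\ge n/(2K+2)$, inequality (12) follows. ∎

## References

[1] M. Lv, W. Yu, J. Cao and S. Baldi, "A separation-based methodology to consensus tracking of switched high-order nonlinear multi-agent systems," arXiv:2006.05799, 2020.

[2] W. Lin and C. Qian, "Adding one power integrator: a tool for global stabilization of high-order lower-triangular systems," *Systems Control Lett.*, vol. 39, 2000.

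[3] C. Qian and W. Lin, "Practical output tracking of nonlinear systems with uncontrollable unstable linearization," *IEEE Trans. Automat. Control*, vol. 47, 2002.

[4] V. I. Korobov and S. S. Pavlichkov, "Global properties of the triangular systems in the singular case," *J. Math. Anal. Appl.*, vol. 342, 2008.

[5] M. O. Bebiya, "Global synthesis of bounded controls for systems with power nonlinearity," *Visnyk V. N. Karazin Kharkiv Nat. Univ., Ser. Math. Appl. Math. Mech.*, vol. 81, 2015.

[6] T. I. Seidman and J. Yong, "How violent are fast controls? II," *Math. Control Signals Systems*, vol. 9, 1996.

[7] F. Marbach, "Time-iteration methods for controllability," arXiv:2602.19272, 2026.

[8] Y. Dong, Z. Guo and T. Berger, "Prescribed-performance tracking under limited and degraded actuation," arXiv:2611.40837, 2026.

[9] A. N. Kolmogorov, "On inequalities between the upper bounds of the successive derivatives of an arbitrary function on an infinite interval," *Uchen. Zap. Moskov. Gos. Univ.*, vol. 30, 1939.

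[10] A. Pinkus, "A simple proof of the Hobby–Rice theorem," *Proc. Amer. Math. Soc.*, vol. 60, 1976.

[11] A. Pinkus, *n-Widths in Approximation Theory*. Springer, 1985.

[12] J. P. Hespanha and A. S. Morse, "Stability of switched systems with average dwell-time," *Proc. 38th IEEE Conf. Decision and Control*, 1999.
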